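# A short proof that detecting an index-1 matrix in a symmetric interval matrix is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Nerantzis and Adjiman proved that it is NP-hard to decide whether a symmetric interval matrix contains a matrix with one negative eigenvalue and all others positive. This question arises when regions are discarded in a search for transition states. Their proof combines a hardness lemma of Nemirovskii, a matrix inversion and Haynsworth's inertia theorem. We give a direct reduction from one-in-three satisfiability that needs none of these. The interval matrix is read off from one quadratic form, and the key estimate is the Cauchy–Schwarz inequality for four numbers. The interval endpoints are small integers, so the proof gives NP-hardness in the strong sense.

**Keywords** Transition states · Interval matrix · Inertia · Quadratic form · NP-hard

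## 1 Introduction

This paper concerns the following question: given an $n\times n$ symmetric interval matrix $[M]$, does some $M\in[M]$ have one negative and $n-1$ positive eigenvalues? We call such an $M$ a transition state (TS) matrix. If $[M]$ encloses the Hessian of a function over a box and the answer is no, then the box contains no nondegenerate index-1 saddle point and can be discarded.

Nerantzis and Adjiman [7] develop several tests that settle the question in favourable cases. Their theory ends with the result that the general question is NP-hard [7, Theorem 7.4]. We take this as the main theorem of their paper. The theorems underlying their tests follow from classical ones by set inclusion, and their auxiliary uniqueness theorem is discussed in the "Appendix".

Several related hardness results are known. Poljak and Rohn [9] treated nonsingularity of interval matrices, Nemirovskii [6] positive semidefiniteness, and Rohn [10] positive definiteness. Nemirovskii first reduces PARTITION to the maximization of a convex quadratic form over a cube. He then inverts the matrix of this form and borders it with a row and column of intervals. The proof in [7] quotes the first step as a lemma and analyses the second with Haynsworth's theorem. Ahmadi and Hall [2] obtain strong hardness of semidefiniteness by starting from MAX-CUT and replacing the inverse with a truncated series, whose error they estimate. Their matrices have a positive definite leading block, so their construction also yields the theorem of [7] in the strong sense.

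Our contribution is a simpler proof. The arguments in [2,6,7] all make a hard maximization problem appear as a Schur complement, which forces them to compute or approximate an inverse. We keep Nemirovskii's interval border but evaluate the quadratic form of the bordered matrix directly. This removes the intermediate maximization problem, the inverse and the Schur complement.

Section 2 fixes the definitions. Section 3 explains the idea and credits its ingredients. The complete proof is in Sect. 4. In Sect. 5 we compare it with earlier reductions, and Sect. 6 concludes.

## 2 Preliminaries

A symmetric interval matrix $[M]$ is the set of real symmetric matrices $M$ with $\underline m_{ij}\le m_{ij}\le\overline m_{ij}$ for all $i,j$. In decision problems the endpoints are rational. We call $[M]$ positive (semi)definite if all its members are.

**Definition 2.1** (*Index and coindex*) For a real symmetric matrix $M$, $\operatorname{index}(M)$ and $\operatorname{coindex}(M)$ count its negative and positive eigenvalues, respectively, with multiplicity. The index and coindex of $[M]$ are the minima of these counts over $M\in[M]$.

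We need one fact from linear algebra: if $v^TMv>0$ for all nonzero $v$ in a subspace of dimension $d$, then $\operatorname{coindex}(M)\ge d$. Otherwise, by counting dimensions, that subspace would share a nonzero vector with the span of the eigenvectors having nonpositive eigenvalues.

The reduction starts from one-in-three satisfiability without negations [12], listed in [4, problem LO4].

**Theorem 2.2** (Schaefer) *The following problem is NP-complete.*

*Instance: A family $\mathcal T$ of three-element subsets of $\{1,\dots,m\}$.*

*Question: Is there an $s\in\{-1,1\}^m$ that takes the value $+1$ exactly once on each triple, that is,*

$$1+s_i+s_j+s_k=0\quad\text{for all }\{i,j,k\}\in\mathcal T\,? \tag{1}$$

## 3 Proposed approach

A familiar way to encode (1) is the quartic polynomial

$$\sum_{i=1}^m(x_i^2-1)^2+\sum_{\{i,j,k\}\in\mathcal T}(1+x_i+x_j+x_k)^2,$$

whose zeros are the solutions; see Ahmadi and Zhang [3, Eq. (3)] and the earlier reduction in [1, Sect. 4.2.1]. Only the first sum, which pushes each $x_i$ towards $\pm1$, has degree above two. A quadratic with one interval coefficient does the same job:

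$$\min_{z_i\in[-1,1]}\,(x_i^2-2z_ix_i+1)=(|x_i|-1)^2.$$

The appearance of absolute values when a form is minimized over an interval matrix is classical; see Rohn [11]. We make this substitution, subtract $1/2$ so that solutions give negative values, and homogenize with one extra variable $t$.

## 4 Algorithmic complexity

**Theorem 4.1** *The following problem is NP-hard.*

*Instance: An $n\times n$ symmetric interval matrix $[M]$.*

*Question: Is there an $M\in[M]$ with $\operatorname{index}(M)=1$ and $\operatorname{coindex}(M)=n-1$?*

*It remains so when all endpoints are integers of absolute value at most $n^3$.*

*Proof* Given $\mathcal T$, put $n=m+1$. For $z\in[-1,1]^m$ define a quadratic form in $(x,t)\in\mathbb R^m\times\mathbb R$ by

$$Q_z(x,t)=\sum_{i=1}^m\left(x_i^2-2z_ix_it+t^2\right)+\sum_{\{i,j,k\}\in\mathcal T}(t+x_i+x_j+x_k)^2-\frac{t^2}{2}. \tag{2}$$

Let $M(z)$ be its Hessian, so that $Q_z(v)=\frac12v^TM(z)v$. The parameter $z_i$ occurs only in the entries $(i,n)$ and $(n,i)$. These equal $2d_i-2z_i$, where $d_i$ is the number of triples containing $i$. Hence

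$$[M]=\{M(z):z\in[-1,1]^m\}$$

is exactly a symmetric interval matrix. It is computable in polynomial time, and its endpoints are integers of absolute value at most $2(m+|\mathcal T|)\le n^3$. Moreover,

$$Q_z(x,0)\ge\|x\|_2^2, \tag{3}$$

so every $M(z)$ has at least $n-1$ positive eigenvalues.

Suppose that (1) has a solution $s$. Then $Q_s(s,1)=-1/2$, so the remaining eigenvalue of $M(s)$ is negative and $M(s)$ is a TS matrix.

Suppose that (1) has no solution. Fix $z$ and $x$, and choose $s\in\{-1,1\}^m$ with $s_ix_i=|x_i|$ for all $i$. Since $z_ix_i\le s_ix_i$,

$$x_i^2-2z_ix_i+1\ge(s_i-x_i)^2\quad\text{for all }i. \tag{4}$$

For some triple $\{i,j,k\}\in\mathcal T$, the even integer $1+s_i+s_j+s_k$ is nonzero. Using (4), dropping the other squares, and applying the Cauchy–Schwarz inequality, we get

$$\begin{aligned}
Q_z(x,1)+\tfrac12&\ge(s_i-x_i)^2+(s_j-x_j)^2+(s_k-x_k)^2+(1+x_i+x_j+x_k)^2\\
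&\ge\tfrac14\,(1+s_i+s_j+s_k)^2\ \ge\ 1.
\end{aligned} \tag{5}$$

By homogeneity, $Q_z(x,t)>0$ whenever $t\ne0$, and (3) covers $t=0$. Thus every $M(z)$ is positive definite, and $[M]$ contains no TS matrix. □

The coindex condition in [7, Theorem 7.4] is printed as $\operatorname{coindex}([M])=n-k$, with $k$ unspecified. The opening of Sect. 7 of [7] shows that the condition in Theorem 4.1 is the intended one. Our proof also covers the printed condition. Solvable instances have $\operatorname{coindex}([M])=n-1$, and the others have no member of index 1. This settles $k=1$, and for any larger fixed $k$ one appends $k-1$ zero rows and columns.

The same matrix gives hardness for other indices. It also recovers the other two interval-matrix hardness statements in Sect. 7 of [7], namely Theorem 7.1 (due to Rohn [10]) and Corollary 7.2, as well as [2, Corollary 2.6]. Those sources say "NP-hard" where, with many-one reductions, we say "co-NP-hard".

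**Corollary 4.2** *For an $n\times n$ symmetric interval matrix as input:*

1. *For each fixed $k\ge1$, deciding whether some member has index $k$ and coindex $n-k$ is strongly NP-hard.*
2. *For each fixed $k\ge0$, deciding whether every member has index $k$ and coindex $n-k$ is strongly co-NP-hard.*
3. *Deciding positive semidefiniteness is strongly co-NP-hard.*

*Proof* The matrix $[M]$ constructed above contains a TS matrix if (1) is solvable, and is positive definite otherwise. Use $\operatorname{diag}(-I_{k-1},[M])$, $\operatorname{diag}(-I_k,[M])$ and $[M]$, respectively. □

## 5 Comparison of the reductions

Table 1 lists what each argument needs to pass from a standard NP-complete problem to an interval matrix.

**Table 1** Steps in the three reductions

| Step | Nemirovskii [6], as used in [7] | Ahmadi and Hall [2] | Sect. 4 |
|---|---|---|---|
| Starting problem | PARTITION | MAX-CUT | One-in-three satisfiability |
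| Intermediate problem | Quadratic maximization on a cube | Quadratic maximization on a cube | None |
| Matrix inverse | Exact | Series with error bound | None |
| Signs of eigenvalues | Schur complement (Haynsworth) | Schur complement | Values of the form (2) |
| Hardness obtained | Weak | Strong | Strong |

The simplification does not depend on the change of starting problem. The same argument works from PARTITION [5], although it then gives only weak hardness. Below, $e$ is the all-ones vector.

**Proposition 5.1** *Let $a_1,\dots,a_m$ be positive integers, and let $[z]$ have entries $[-a_i,a_i]$. The symmetric interval matrix*

$$\begin{bmatrix}I_m+ee^T&[z]\\ [z]^T&\|a\|_2^2-\frac1{m+1}\end{bmatrix}$$

*contains a TS matrix iff $\sum_i s_ia_i=0$ for some $s\in\{-1,1\}^m$.*

*Proof* The leading block is positive definite. Hence a member with border $z$ is a TS matrix iff its quadratic form is negative at some vector $(x,-1)$. The value there is

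$$\sum_{i=1}^m(x_i^2-2z_ix_i+a_i^2)+\Big(\sum_{i=1}^m x_i\Big)^2-\frac1{m+1}. \tag{6}$$

If $\sum_i s_ia_i=0$, then $x_i=z_i=s_ia_i$ makes (6) negative.

If no such $s$ exists, fix $x$ and $z$ and choose signs with $s_ix_i=|x_i|$. The $i$th term of the first sum is at least $(s_ia_i-x_i)^2$. The $m$ numbers $s_ia_i-x_i$, together with $\sum_i x_i$, add up to a nonzero integer. By the Cauchy–Schwarz inequality their squares add up to at least $1/(m+1)$, so (6) is nonnegative. □

## 6 Conclusions

We have proved the NP-hardness theorem of Nerantzis and Adjiman in full by a single reduction, which consists of the form (2) and the estimate (5). The same construction gives strong hardness of the definiteness and prescribed-index problems in Corollary 4.2. Unless P = NP, no polynomial-time test can recognize all interval matrices that are free of TS matrices, even when the endpoints are small integers and the uncertain entries lie in one row and column.

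## Appendix

### Reduction example

Take $m=3$ and $\mathcal T=\{\{1,2,3\}\}$. The construction of Theorem 4.1 gives

$$[M]=\begin{bmatrix}4&2&2&[0,4]\\2&4&2&[0,4]\\2&2&4&[0,4]\\ [0,4]&[0,4]&[0,4]&7\end{bmatrix}.$$

The solution $s=(1,-1,-1)$ selects the border $(0,4,4)$. For $v=(1,-1,-1,1)^T$ we have $M(s)v=(0,0,0,-1)^T$, so $v^TM(s)v=-1$. The leading block has eigenvalues $8,2,2$. Therefore $M(s)$ is a TS matrix.

### Index-1 areas

Theorem 5.1 of [7], which is not used above, asserts that a $C^2$ function has at most one transition state in an open box if its Hessian is a TS matrix at every point of the box. This pointwise hypothesis is too weak. The Hessian of $f(x,y)=e^x\cos y-x$ has eigenvalues $\pm e^x$ everywhere, yet both $(0,0)$ and $(0,2\pi)$ are critical points in $(-1,1)\times(-1,7)$.

The algorithm of [7] is unaffected, because it checks that every member of an interval enclosure $[H]$ of the Hessian is a TS matrix. Under that hypothesis the standard argument of interval analysis applies (see [8]). For critical points $u,w$ in the box,

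$$0=\nabla f(w)-\nabla f(u)=\Big(\int_0^1\nabla^2f\big(u+\tau(w-u)\big)\,d\tau\Big)(w-u).$$

The integral belongs to $[H]$ and is therefore nonsingular, so $u=w$.
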